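# Halpern's iteration has uniformly bounded fluctuations exactly in uniformly smooth Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern's iteration converges strongly, but at no uniform rate. We study instead the number of its $\varepsilon$-fluctuations, for anchor weights that decrease to zero and whose reciprocals have bounded increments. We prove that this number is bounded uniformly over all nonexpansive self-maps of closed convex subsets of a Banach space, given a bound on the initial distance to a fixed point, if and only if the space is uniformly smooth. The same holds for resolvent curves of accretive operators that have a zero and satisfy the range condition. The upper bound is explicit and needs no uniform convexity. In $L^p$, $1<p<\infty$, it is exponential in a power of $1/\varepsilon$. For resolvents on $L^2$ that are also nonexpansive in $L^1$ and $L^\infty$, we find the sharp order $\varepsilon^{-\max\{p,\,p/(p-1)\}}$. In contrast, the Halpern extragradient algorithm for pseudo-monotone equilibrium problems has no uniform fluctuation bound, even in the plane.

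**Keywords:** Halpern iteration, strong convergence, fluctuations, uniform smoothness, fixed point problem, equilibrium problem.

**2020 MSC:** 47J25, 47H09, 47H06, 46B20.

## 1. Introduction

Let $\mathcal C$ be a non-empty closed convex subset of a real Banach space $X$, and let $T:\mathcal C\to\mathcal C$ be nonexpansive. Consider the problem

$$\text{find } u^*\in\mathcal C \text{ such that } Tu^*=u^*. \tag{FPP}$$

Halpern [8] introduced the iteration

$$u_{n+1}=\alpha_nu_0+(1-\alpha_n)Tu_n. \tag{1.1}$$

Its implicit counterpart, for $A=I-T$ or a more general accretive operator, is the resolvent curve

$$\lambda\longmapsto R_\lambda u_0=(I+\lambda A)^{-1}u_0,\qquad \lambda>0. \tag{1.2}$$

Browder [3] and Halpern proved strong convergence of (1.2) in Hilbert spaces, and Reich [15] proved it in uniformly smooth spaces. Corresponding theorems for (1.1), with weights such as $\alpha_n=1/(n+2)$, are in [16, 21, 22]. Anchoring has since become a standard way to obtain strong convergence. In particular, Muangchoo [13] combines it with an explicit extragradient step to treat pseudo-monotone equilibrium problems and strict pseudo-contractions.

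These theorems cannot come with a uniform rate, as $Tx=(1-t)x$ with small $t>0$ shows. One can still ask how often the iterates move by a given amount. For a family $x=(x_t)$ indexed by integers or reals, let $\mathcal N(x;\varepsilon)$ be the supremum of all $k$ for which there are indices

$$s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k\quad\text{with}\quad \|x_{t_i}-x_{s_i}\|\ge\varepsilon .$$

We call these pairs *$\varepsilon$-fluctuations*.

For linear $T$ and $\alpha_n=1/(n+2)$, the iterates (1.1) are ergodic averages. Their fluctuations were bounded by Jones, Ostrovskii and Rosenblatt [9] in Hilbert spaces, and by Avigad and Rute [1] in uniformly convex spaces.

For nonlinear operators on a Hilbert space, the curve (1.2) obeys a Pythagorean inequality that bounds its fluctuations; see [8, 10] and (4.1) below. That argument depends on the inner product. In Banach spaces, the closest result known to us is that of Kohlenbach and Sipoş [12], extended in [17]. For spaces that are both uniformly smooth and uniformly convex, they obtain a rate of metastability defined by higher-type recursion. Metastability is weaker information than a fluctuation bound [1, 11]. This leaves the following question:

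*In which Banach spaces does the strong convergence of Halpern's method come with a fluctuation bound that is independent of the mapping?*

The answer is: exactly in the uniformly smooth ones. Under hypotheses (A1)–(A3) of Section 2, our contributions are as follows.

- We bound the fluctuations of (1.1) and (1.2) explicitly in every uniformly smooth space. This strengthens the metastability conclusion of [12] for these schemes and removes uniform convexity.
- We prove a lower bound in terms of the modulus of smoothness, which shows that no other space has such bounds.
- We find the sharp order in $L^p$ for resolvents that are nonexpansive in $L^1$, $L^2$ and $L^\infty$. For $1<p<2$ the exponent is $p/(p-1)$, whereas the exponent $2$ suffices for averages of linear isometries [1].
- We show that the algorithm of [13] has no such bound on pseudo-monotone problems.

Section 2 collects the tools, and Section 3 proves the characterization. Section 4 contains applications, and Section 5 the pseudo-monotone example.

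## 2. Preliminaries

The modulus of smoothness of $X$ is

$$\rho(\tau)=\sup\left\{\tfrac12\big(\|x+\tau y\|+\|x-\tau y\|\big)-1:\ \|x\|=\|y\|=1\right\}.$$

By convexity, the supremum is unchanged if it is taken over $\|x\|,\|y\|\le1$. The ratio $\rho(\tau)/\tau$ is nondecreasing and at most $1$. The space is *uniformly smooth* if this ratio tends to $0$ as $\tau\to0$. In that case we put

$$\tau_X(\eta)=\max\{\tau\in(0,1]:\rho(\tau)\le\eta\tau\},$$

and we write $J$ for the normalized duality map, which is the gradient of $\frac12\|\cdot\|^2$.

**Lemma 2.1** (Pisier [14]). *If $X$ is uniformly smooth, there are $q\in[2,\infty)$ and $c_X\ge1$ such that every $X$-valued martingale $(Y_l)$ satisfies*

$$\sum_l\mathbb E\|Y_{l+1}-Y_l\|^q\le c_X^q\sup_l\mathbb E\|Y_l\|^q.$$

**Lemma 2.2.** *Let $X$ be uniformly smooth, $\eta>0$ and $\tau=\tau_X(\eta)$. Then, for all $a,b\in X$,*

$$\|a+b\|^2\le\|a\|^2+2\langle b,Ja\rangle+4\eta\|a\|\|b\|+8\|b\|^2/\tau .$$

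*Proof.* We may assume $s=\|a\|>0$. Put $t=\|b\|$. The two numbers $\|a\pm b\|$ have mean at most $s+s\rho(t/s)$ and differ by at most $2t$. Since $s\rho(t/s)\le t$,

$$\|a+b\|^2+\|a-b\|^2\le2s^2+4s^2\rho(t/s)+4t^2.$$

If $t\le\tau s$, then $s^2\rho(t/s)\le\eta st$. Otherwise $s^2\rho(t/s)\le st\le t^2/\tau$. Now subtract $\|a-b\|^2\ge s^2-2\langle b,Ja\rangle$. ∎

The next lemma is an averaged form of the known fact that uniform smoothness implies normal structure; see [20].

**Lemma 2.3.** *Let $X$ be uniformly smooth, $\tau_0=\tau_X(1/4)$ and $\kappa=(4+\tau_0)/(4+2\tau_0)<1$. If $x_1,\dots,x_k$ have mean $\bar x$ and mutual distances at most $d$, then $\frac1k\sum_j\|x_j-\bar x\|\le\kappa d$.*

*Proof.* Let $\xi,\xi'$ be independent copies of $x_j-\bar x$, with $j$ uniformly distributed. They have mean zero, and $\|\xi\|,\|\xi-\xi'\|\le d$. Jensen's inequality, applied in $\xi'$ to the first term and in $\xi$ to the second, gives

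$$(2+\tau_0)\,\mathbb E\|\xi\|\le\mathbb E\|\xi-\xi'+\tau_0\xi\|+\mathbb E\|\xi-\xi'-\tau_0\xi\|\le2d(1+\tau_0/4).\qquad∎$$

An operator $A\subset X\times X$ is *accretive* if $\|x-x'\|\le\|x-x'+\lambda(w-w')\|$ whenever $w\in Ax$, $w'\in Ax'$ and $\lambda>0$. In a smooth space this means $\langle w-w',J(x-x')\rangle\ge0$. We use the following hypotheses.

**(A1)** $A$ is accretive, $\operatorname{dom}A\subset\mathcal C\subset\operatorname{ran}(I+\lambda A)$ for every $\lambda>0$, and $0\in Au^*$ for some $u^*$.

**(A2)** $T:\mathcal C\to\mathcal C$ is nonexpansive and has a fixed point $u^*$.

**(A3)** $\{\alpha_n\}\subset(0,1)$ is nonincreasing and tends to $0$. For some $M$, we have $1/\alpha_0\le M$ and $1/\alpha_{n+1}-1/\alpha_n\le M$ for all $n$.

Under (A1), each $R_\lambda:\mathcal C\to\mathcal C$ is nonexpansive and fixes $u^*$. Under (A2), the operator $A=I-T$ satisfies (A1). Condition (A3) covers $1/(n+2)$, as well as the weights $1/(5(n+2))$ and $1/(10(n+2))$ used in [13].

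Define

$$\Gamma_X(\varepsilon)=\sup\mathcal N\big((R_\lambda u_0)_{\lambda>0};\varepsilon D\big),\qquad H_X(\varepsilon)=\sup\mathcal N\big((u_n)_{n\ge0};\varepsilon D\big).$$

The suprema run over all closed convex $\mathcal C\subset X$, all operators satisfying (A1) or (A2) respectively, all $u_0\in\mathcal C$, and all $D>0$ with $\|u_0-u^*\|\le D$. The sequence $\{\alpha_n\}$ is fixed.

When proving upper bounds, we translate and rescale so that $u^*=0$ and $D=1$. All points considered then lie in the invariant convex set $B=\{x\in\mathcal C:\|x\|\le1\}$.

**Lemma 2.4.** *Assume (A1). Let $0<\lambda\le\mu$, $v\in B$ and $z=R_\mu v$. Then*

$$\|R_\lambda z-z\|\le2\lambda/\mu,\qquad\|R_\lambda v-z\|\le2\ln(\mu/\lambda).$$

*If $X$ is smooth and $y=R_\lambda u_0$, then $\langle y-u_0,J(y-z)\rangle\le4\lambda/\mu$.*

*Proof.* We have $w=(v-z)/\mu\in Az$, so $z=R_\lambda\big(z+\frac\lambda\mu(v-z)\big)$. Nonexpansiveness gives the first two inequalities. The third follows from $\langle(u_0-y)/\lambda-w,J(y-z)\rangle\ge0$ and $\|w\|\le2/\mu$. ∎

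## 3. Main results

**Theorem 3.1.** *Let $X$ be a real Banach space, and let $\{\alpha_n\}$ satisfy (A3). The following are equivalent:*

1. *$X$ is uniformly smooth;*
2. *$\Gamma_X(\varepsilon)<\infty$ for every $\varepsilon>0$;*
3. *$H_X(\varepsilon)<\infty$ for every $\varepsilon>0$.*

*More precisely, the following estimates hold for $0<\varepsilon\le1$.*

**(a)** *If $X$ is uniformly smooth, there is $K$, depending only on $q$, $c_X$ and $\kappa$, such that*

$$\Gamma_X(\varepsilon)\le\exp\Big(K\big[\varepsilon^4\,\tau_X(\varepsilon^2/512)\big]^{-q-2}\Big).$$

**(b)** *In every $X$, with $K_M$ depending only on $M$,*

$$H_X(\varepsilon)\le K_M\,\varepsilon^{-M-2}\Big(1+\Gamma_X\big(\varepsilon^2/(256M)\big)\Big).$$

**(c)** *In every $X$, if $0<\tau\le1/8$, $\gamma>0$ and $\rho(\tau)>\gamma\tau$, then*

$$\min\{\Gamma_X(\gamma/72),\,H_X(\gamma/72)\}\ge\frac1{4\gamma\tau}.$$

Parts (a) and (b) show that (1) implies (2) and (3). If $X$ is not uniformly smooth, a single $\gamma>0$ satisfies $\rho(\tau)>\gamma\tau$ for every $\tau>0$. Then (c) shows that (2) and (3) both fail. It therefore suffices to prove (a)–(c).

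**Remark 3.2.** Suppose that $\rho(\tau)=O(\tau^s)$ for some $s>1$, as in $L^p$ with $1<p<\infty$. Then the resulting bounds on $\Gamma_X$ and $H_X$ are exponential in a power of $1/\varepsilon$.

### 3.1. The resolvent curve

The proof of Reich's theorem by Takahashi and Ueda [18] finds a fixed point that minimizes an asymptotic squared distance to the curve, and then moves that point towards the anchor. We need a substitute for this point on finite pieces of the curve.

We first choose near-minimizers on blocks of indices, by an energy increment argument as in regularity lemmas. We then make them almost fixed by repeated averaging, adapting an idea of Casini and Maluta [5]. Lemma 2.1, which is also the tool of [1], ensures that the averaging preserves near-minimality. Uniqueness of minimizers is never needed.

Let $X$ be uniformly smooth and $0<\varepsilon\le1$. Put

$$\eta=\frac{\varepsilon^2}{128},\qquad\tau=\tau_X(\eta),\qquad h=\frac{\eta\tau}2,\qquad\theta=\frac{h\varepsilon^2}{256}=2^{-16}\varepsilon^4\tau .$$

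Let $r$ be the least positive integer with $\kappa^r\le\theta$, and put

$$\delta=\theta/r,\qquad m=2\lceil1/\delta\rceil,\qquad L=\lceil(c_X/\delta)^q\rceil,\qquad n=rL\lceil1/\delta\rceil+1,\qquad N=m^n.$$

Since $r=O(\ln(1/\theta))$, we have $\ln N\le K\theta^{-q-2}$, with $K$ depending only on $q$, $c_X$ and $\kappa$.

**Proposition 3.3.** *Assume (A1), with $u^*=0$ and $u_0\in B$. If $\lambda_1,\dots,\lambda_N>0$ satisfy $\lambda_i\le\delta\lambda_{i+1}/2$, then $\|R_{\lambda_{i+1}}u_0-R_{\lambda_i}u_0\|<\varepsilon$ for some $i$.*

*Proof.* Write $Q_i=R_{\lambda_i}$ and $y_i=Q_iu_0$. By Lemma 2.4, for $i<j$ and $v\in B$,

$$\|Q_iQ_jv-Q_jv\|\le\delta, \tag{3.1}$$

$$\langle y_i-u_0,J(y_i-Q_jv)\rangle\le2\delta. \tag{3.2}$$

Give $\{1,\dots,N\}$ the uniform probability. A *$k$-block* is one of the $m^k$ consecutive intervals of length $m^{n-k}$ that partition this set. For $k<n$, each $k$-block has $m$ children, which are $(k+1)$-blocks. A *$k$-function* is a map $z:\{1,\dots,N\}\to B$ that is constant on every $k$-block. Define

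$$\Phi(z)=\mathbb E_i\|y_i-z(i)\|^2,\qquad V_k=\inf\{\Phi(z):z\text{ is a }k\text{-function}\}.$$

Then $1\ge V_0\ge V_1\ge\dots\ge0$. All distances in $B$ are at most $2$, so changing such a distance by $t$ changes its square by at most $4t$.

**Step 1: choice of a scale.** By the pigeonhole principle, there is $k_0$ with $k_0+rL\le n-1$ and $V_{k_0}-V_{k_0+rL}\le\delta$. Choose a $k_0$-function $z_0$ such that

$$\Phi(z_0)\le V_{k_0+rL}+2\delta. \tag{3.3}$$

**Step 2: averaging.** For a $k$-function $z$, call a $k$-block *$d$-good* if $\|Q_iz(i)-z(i)\|\le d$ for every $i$ in it.

*Claim.* Let $k+L\le n$, and let $z$ be a $k$-function whose $d$-good blocks have total probability at least $1-b$. Then there are $k'\in(k,k+L]$ and a $k'$-function $z'$ such that

- $\Phi(z')\le\Phi(z)+16\delta$;
- the $(\kappa d+2\delta)$-good $k'$-blocks of $z'$ have total probability at least $1-b-\delta$.

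To prove this, put $x_i=Q_iz(i)$. Let $Y_l$ be the function obtained by averaging $x$ over each $l$-block. This is a $B$-valued martingale. By Lemma 2.1, there is $l\in[k,k+L)$ with

$$\mathbb E\|Y_{l+1}-Y_l\|\le\delta .$$

For an $(l+1)$-block $I$, let $I^-$ and $I^+$ be the preceding and following children of its parent, in cyclic order. On $I$, let $w^\pm$ be the mean of $x$ over $I^\pm$. Cyclic shifts of the children preserve the probability and leave $Y_l$ unchanged. Hence $\mathbb E\|w^\pm-Y_l\|\le\delta$, and

$$\mathbb E\|w^+-w^-\|\le2\delta. \tag{3.4}$$

We take $k'=l+1$ and $z'=w^+$.

Suppose that $I$ is not a first child. For $i\in I$ and $j\in I^-$ we have $j<i$ and $z(j)=z(i)$. By (3.1),

$$\|y_i-x_j\|\le\|y_i-Q_jy_i\|+\|Q_jy_i-Q_jz(i)\|\le\delta+\|y_i-z(i)\|.$$

Averaging over $j$ gives the same bound for $\|y_i-w^-(i)\|$. First children have total probability $1/m\le\delta$, so $\Phi(w^-)\le\Phi(z)+8\delta$. Together with (3.4), this proves the first assertion.

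Now suppose that $I$ is not a last child and lies in a $d$-good $k$-block. Let $v$ be the value of $z$ on that block. For $j<j'$ in $I^+$, (3.1) gives

$$\|x_j-x_{j'}\|\le\|Q_jv-Q_jx_{j'}\|+\delta\le\|v-Q_{j'}v\|+\delta\le d+\delta .$$

Let $w$ be the value of $w^+$ on $I$. Every $i\in I$ precedes all of $I^+$. By (3.1) and Lemma 2.3,

$$\|Q_iw-w\|\le\frac1{|I^+|}\sum_{j\in I^+}\|Q_iw-x_j\|\le\frac1{|I^+|}\sum_{j\in I^+}\|w-x_j\|+\delta\le\kappa d+2\delta .$$

Last children have total probability at most $\delta$. This proves the claim.

**Step 3: an almost fixed near-minimizer.** Every $k_0$-block is $2$-good for $z_0$. Apply the claim $r$ times. We obtain $k\le k_0+rL$ and a $k$-function $z_r$ with $\Phi(z_r)\le\Phi(z_0)+16\theta$. Since $2\kappa^r+2r\delta\le4\theta$, its $4\theta$-good blocks have total probability at least $1-\theta$.

On each $k$-block, with last index $j$, define $z=Q_jz_r(j)$. Treating good and other blocks separately gives $\Phi(z)\le\Phi(z_r)+16\theta+4\theta$. By (3.3),

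$$\Phi(z)\le V_k+38\theta. \tag{3.5}$$

**Step 4: moving towards the anchor.** By (3.2), $\langle y_i-u_0,J(y_i-z(i))\rangle\le2\delta$ unless $i$ is last in its $k$-block. Since $k\le n-1$, the last indices have total probability at most $\delta$. At those indices the expression is at most $4$. Therefore

$$\mathbb E_i\langle u_0-z(i),J(y_i-z(i))\rangle\ge\Phi(z)-6\delta .$$

The map $z+h(u_0-z)$ is a $k$-function. Apply Lemma 2.2 with $a=y_i-z(i)$ and $b=-h(u_0-z(i))$. The last two terms there sum to at most $16\eta h+32h^2/\tau=32\eta h$. Thus

$$V_k\le\Phi(z)-2h\big(\Phi(z)-6\delta\big)+32\eta h .$$

Combining this with (3.5), we get

$$\Phi(z)\le\frac{19\theta}h+6\delta+16\eta\le\frac{25\theta}h+\frac{\varepsilon^2}8<\frac{\varepsilon^2}4 .$$

The $k$-blocks have even length, so $z$ is constant on each pair $\{2i-1,2i\}$. If every such pair satisfied $\|y_{2i}-y_{2i-1}\|\ge\varepsilon$, we would have $\Phi(z)\ge\varepsilon^2/4$. This proves the proposition. ∎

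*Proof of Theorem 3.1(a).* Take the numbers $\delta$ and $N$ associated with $\varepsilon/2$, and let $G=1+\lceil(2/\varepsilon)\ln(2/\delta)\rceil$. Suppose that a normalized curve has $GN$ fluctuations $(s_i,t_i)$ of size $\varepsilon$. By Lemma 2.4, $\ln(t_i/s_i)\ge\varepsilon/2$.

Retain every $G$-th pair. Parameters from different retained pairs then differ by a factor of at least $2/\delta$. Choose either endpoint of the first retained pair. From each later one, choose an endpoint whose curve point is at distance at least $\varepsilon/2$ from the previously chosen point. The $N$ chosen parameters contradict Proposition 3.3. Hence $\Gamma_X(\varepsilon)\le GN$, which gives (a). ∎

### 3.2. From the curve to the iteration

Here $X$ is arbitrary. Assume (A2) and (A3), with the normalization of Section 2. Put $F_nx=\alpha_nu_0+(1-\alpha_n)Tx$. The fixed point $v_n$ of $F_n$ equals $R_\lambda u_0$ for $A=I-T$ and $\lambda=1/\alpha_n-1$. Consequently, $\mathcal N((v_n);\omega)\le\Gamma_X(\omega)$ for all $\omega>0$. The *length* of a sequence on an interval is the sum of the norms of its increments there.

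**Lemma 3.4.** *Let $k\le n$.*

*(i) If $\{v_k,\dots,v_n\}$ has diameter at most $\omega$, then for every $\sigma\in(0,1]$,*

$$\|u_n-v_n\|\le2(\alpha_n/\alpha_k)^{1/M}+2\sigma+2M\omega/\sigma .$$

*In particular, if $(v_n)$ converges, then $(u_n)$ converges to the same limit.*

*(ii) Define $\tilde u_k=v_k$ and $\tilde u_{i+1}=F_i\tilde u_i$. Then $\|u_n-\tilde u_n\|\le2(\alpha_n/\alpha_k)^{1/M}$, and $\tilde u$ has length at most $2\alpha_k/\alpha_n$ on $[k,n]$. The length of $u$ on $[0,n]$ is at most $4/\alpha_n$.*

*Proof.* By (A3), $\ln(\alpha_i/\alpha_{i+1})\le M\alpha_i$. Hence

$$\pi_{k,n}:=\prod_{i=k}^{n-1}(1-\alpha_i)\le(\alpha_n/\alpha_k)^{1/M}. \tag{3.6}$$

(i) Give each $i\in[k,n]$ the label $\lfloor\sigma^{-1}\ln(\alpha_i/\alpha_n)\rfloor$. Let $i^*$ be the last index in $[k,n]$ with the same label. Then $0\le\alpha_i-\alpha_{i^*}\le\sigma\alpha_i$ and $n^*=n$. The numbers $e_i=\|u_i-v_{i^*}\|$ satisfy

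$$e_{i+1}\le(1-\alpha_i)e_i+2\sigma\alpha_i+\|v_{i^*}-v_{(i+1)^*}\| .$$

The last term is at most $\omega$, and it vanishes unless the label changes. A change to the label $j$ occurs at most once, and by (3.6) it enters $e_n$ with weight $\pi_{i+1,n}\le e^{-j\sigma/M}$. The estimate follows from

$$\sum_i\alpha_i\pi_{i+1,n}\le1,\qquad \sum_{j\ge0}e^{-j\sigma/M}\le2M/\sigma .$$

For the convergence statement, let $n\to\infty$, then $k\to\infty$, and then $\sigma\to0$.

(ii) The distance estimate follows from (3.6). For either sequence, the norm $\Delta_i$ of the increment from $i$ to $i+1$ satisfies

$$\Delta_i\le(1-\alpha_i)\Delta_{i-1}+2(\alpha_{i-1}-\alpha_i).$$

Summation gives $\alpha_n\sum_{i=k}^{n-1}\Delta_i\le\Delta_k+2\alpha_k$. For $\tilde u$ we have $\Delta_k=0$. For $u$ we take $k=0$ and use $\Delta_0\le2$. ∎

*Proof of Theorem 3.1(b).* Put

$$\omega=\frac{\varepsilon^2}{256M},\qquad s=\lceil M\ln(16/\varepsilon)\rceil+1,\qquad W_j=\{n:e^j\le1/\alpha_n<e^{j+1}\}\quad(j\ge0).$$

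By (A3), the window $W_j$ is non-empty whenever $e^j\ge M$.

The windows with $e^{j-s}<M$ form an initial interval. By Lemma 3.4(ii), at most $4Me^{s+1}/\varepsilon+1$ members of a chain of $\varepsilon$-fluctuations have an endpoint in it.

For any other $j$, fix $k\in W_{j-s}$. For $n\in W_j$ we have

$$2(\alpha_n/\alpha_k)^{1/M}\le\varepsilon/8,\qquad\alpha_k/\alpha_n\le e^{s+1}.$$

An $\varepsilon$-fluctuation of $u$ inside $W_j$ is therefore an $\varepsilon/2$-fluctuation of $\tilde u$. Hence at most $4e^{s+1}/\varepsilon+2$ members of the chain have an endpoint in $W_j$.

Call such a window *quiet* if $(v_i)$ has diameter at most $\omega$ on $W_{j-s}\cup\dots\cup W_j$. Considering each residue class of $j$ modulo $s+1$ shows that at most $(s+1)\Gamma_X(\omega)$ of these windows are not quiet.

On a quiet window, Lemma 3.4(i) with $\sigma=\varepsilon/16$ gives $\|u_n-v_n\|\le3\varepsilon/8$. A fluctuation with both endpoints in quiet windows is thus an $\varepsilon/4$-fluctuation of $(v_n)$. There are at most $\Gamma_X(\omega)$ of those.

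Adding the counts and using $e^{s+1}\le e^3(16/\varepsilon)^M$ proves (b). ∎

### 3.3. The lower bound

*Proof of Theorem 3.1(c).* Choose unit vectors $e,v$ with

$$\|e+\tau v\|+\|e-\tau v\|>2+2\gamma\tau .$$

They are linearly independent. Let $\mathcal C$ be their span, and take $u_0=0$.

**Step 1: two projections.** Let $f_\pm$ be norm-one functionals with $f_\pm(e\pm\tau v)=\|e\pm\tau v\|$. Then $3/4\le1-2\tau\le f_\pm(e)\le1$. Put

$$s_\pm=f_\pm(v)/f_\pm(e),\qquad k_\pm=v-s_\pm e,\qquad\beta=s_+-s_- .$$

We have $f_\pm(k_\pm)=0$, $|s_\pm|\le4/3$ and $1\pm\tau s_\pm\ge\|e\pm\tau v\|$. It follows that $2\gamma<\beta\le8/3$.

Define $g_\pm(ae+bv)=b\mp\tau a$, so that $g_\pm(e\pm\tau v)=0$. Then

$$g_\pm(k_\mp)=g_\pm(k_\pm)-\tau\beta\ge5/6. \tag{3.7}$$

Checking on the basis $k_\pm$, $e\pm\tau v$ shows that

$$L_\pm x:=x-\frac{g_\pm(x)}{g_\pm(k_\pm)}\,k_\pm=f_\pm(x)\,\frac{e\pm\tau v}{\|e\pm\tau v\|}\qquad(x\in\mathcal C).$$

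Hence $\|L_\pm\|\le1$.

**Step 2: a zigzag.** Let $\ell=\lfloor1/(\tau\beta)\rfloor$, so that $\ell\ge1/(2\tau\beta)$. For $0\le j\le\ell$, let $k_j,f_j,g_j$ carry the sign $(-1)^j$, and put

$$y_j=(1+2\tau\beta)^jk_j .$$

Then $\|y_j\|\le\frac73\exp(2)<18$ and $\|y_{j+1}-y_j\|\ge|f_j(y_{j+1})|\ge3\beta/4$. By (3.7),

$$g_i(y_j)>g_i(y_i)\qquad(i<j). \tag{3.8}$$

Define

$$P_jx=x+\frac{\max\{g_j(y_j-x),0\}}{g_j(k_j)}\,k_j .$$

This map is continuous, and it is affine on each of two half-planes, with linear parts $I$ and $L_\pm$. It is therefore nonexpansive. It fixes $y_\ell$, and $P_j(ty_j)=y_j$ for $t\le1$.

**Step 3: separating the time scales.** For positive $c_i$ with $\sum_ic_i<\gamma/288$, let

$$A_j=\sum_{i\le j}c_i(I-P_i),\qquad T_j=I-A_j .$$

Each $T_j$ is a convex combination of nonexpansive maps and fixes $y_\ell$. By (3.8), the maps $P_i$ with $i<j$ fix a neighbourhood of $y_j$. Thus, for all large $\lambda$,

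$$(I+\lambda A_j)^{-1}0=\frac{\lambda c_j}{1+\lambda c_j}\,y_j .$$

The resolvent curve of $A_j$ therefore converges to $y_j$. By Lemma 3.4(i), so does the Halpern sequence of $T_j$.

Choose $c_0,c_1,\dots,c_\ell$ successively. Once $c_j$ is chosen, pick a curve parameter and an iteration index, larger than all earlier ones, at which the respective points are at distance less than $\beta/8$ from $y_j$. Take the first index so large that $\alpha_n\le\gamma/288$ from then on. Finitely many resolvent values and iterates depend continuously on the coefficients. Hence these strict inequalities persist if the later coefficients are small enough.

For $A_\ell$ and $T_\ell$, both the curve and the sequence now make $\ell$ successive moves of size at least $\beta/2$. The curve is continuous. During these moves, the sequence has increments at most $36(\alpha_n+\sum_ic_i)\le\gamma/4$.

Subdivide each move at the successive first times at which the displacement reaches $\gamma/4$. Each complete piece has displacement at most $\gamma/2$, so there are at least $\beta/\gamma-1/2\ge\beta/(2\gamma)$ of them. This gives at least $1/(4\gamma\tau)$ fluctuations of size $\gamma/4$. Taking $D=18$ proves (c), and completes the proof of Theorem 3.1. ∎

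## 4. Applications

We first obtain a rate of metastability that only iterates the given function a fixed number of times.

**Corollary 4.1.** *Let $X$ be uniformly smooth, assume (A2) and (A3), and let $D>0$ satisfy $\|u_0-u^*\|\le D$. For $g:\mathbb N\to\mathbb N$, put $\tilde g(n)=n+g(n)$. For every $\varepsilon>0$, there is $n\le\tilde g^{(H_X(\varepsilon))}(0)$ such that $\|u_i-u_j\|<\varepsilon D$ for all $i,j\in[n,n+g(n)]$.*

*Proof.* The intervals $[\tilde g^{(k)}(0),\tilde g^{(k+1)}(0)]$, $0\le k\le H_X(\varepsilon)$, cannot all contain an $\varepsilon D$-fluctuation. ∎

The same argument, with $\Gamma_X$, applies to $R_{\lambda_n}u_0$ for every nondecreasing sequence $(\lambda_n)$.

Next, let $T:\mathcal C\to\mathcal C$ be an $L$-Lipschitz *pseudo-contraction*, meaning that $I-T$ is accretive. This class contains the strict pseudo-contractions considered in [13]. Bruck's explicit scheme [4], with parameters that do not involve $L$, is

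$$u_{n+1}=u_n-\zeta_n\big(u_n-Tu_n+a_n(u_n-u_0)\big),\qquad\zeta_n=(n+4)^{-1/2},\quad a_n=(n+4)^{-1/4}.$$

Its iterates remain in $\mathcal C$. Its convergence for this class was studied by Chidume and Zegeye [6], whose comparison with the resolvent curve we follow.

**Corollary 4.2.** *Let $X$ be uniformly smooth, $Tu^*=u^*$, and let $D>0$ satisfy $\|u_0-u^*\|\le D$. Then this scheme satisfies*

$$\mathcal N((u_n);\varepsilon D)\le n_0(\varepsilon,L)+\Gamma_X(\varepsilon/2),$$

*where $n_0$ depends only on $\varepsilon$ and $L$.*

*Proof.* A continuous strong pseudo-contraction of a closed convex set into itself has a fixed point [7]. Hence $A=I-T$ satisfies (A1).

Let $G_nx=Ax+a_n(x-u_0)$. This map is $(L+2)$-Lipschitz and vanishes at $v_n=R_{1/a_n}u_0$. Accretivity gives

$$\begin{aligned}(1+\zeta_na_n)\|u_{n+1}-v_n\|&\le\|u_n-v_n+\zeta_n(G_nu_{n+1}-G_nu_n)\|\\&\le\big(1+(L+2)^2\zeta_n^2\big)\|u_n-v_n\| .\end{aligned}$$

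By Lemma 2.4, $\|v_{n+1}-v_n\|\le D/(n+4)$. Thus $\|u_n-v_n\|\le Db_n$, where $b_0=2$ and

$$b_{n+1}=\frac{1+(L+2)^2/(n+4)}{1+(n+4)^{-3/4}}\,b_n+\frac1{n+4}.$$

The coefficient of $b_n$ is eventually at most $1-\frac12(n+4)^{-3/4}$, so $b_n\to0$. Choose $n_0$ with $b_n\le\varepsilon/4$ for $n\ge n_0$. Every $\varepsilon D$-fluctuation that starts at or after $n_0$ is an $\varepsilon D/2$-fluctuation of $(v_n)$. ∎

For a class that includes the m-completely accretive operators on $L^2$ of Bénilan and Crandall [2] with $0\in A0$, we can determine the exact order. The upper bound below is a nonlinear Marcinkiewicz argument in the spirit of Tartar [19].

**Theorem 4.3.** *Let $A$ be maximal monotone on $L^2(\nu)$, with $0\in A0$. Suppose that its resolvents are nonexpansive for the $L^1$ and $L^\infty$ norms. Let $1<p<\infty$ and $0\ne f\in L^2\cap L^p$. Then, with fluctuations measured in $L^p$,*

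$$\mathcal N\big((R_\lambda f);\varepsilon\|f\|_p\big)\le K_p\,\varepsilon^{-\max\{p,\,p/(p-1)\}}.$$

*For each $p$, no smaller exponent works for all $\nu$, $A$ and $f$ as $\varepsilon\to0$.*

*Proof.* Let $g\in L^2$ and $\lambda<\mu$, and put $a=g-R_\lambda g$ and $b=g-R_\mu g$. Monotonicity gives $\langle a/\lambda-b/\mu,b-a\rangle\ge0$, whence $\langle a,b-a\rangle\ge0$. Therefore

$$\|R_\lambda g-R_\mu g\|_2^2\le\|g-R_\mu g\|_2^2-\|g-R_\lambda g\|_2^2. \tag{4.1}$$

Also $\|g-R_\mu g\|_2\le\|g\|_2$, because $0\in A0$.

Fix a chain of $N$ fluctuations $(s_i,t_i)$ of the curve of $f$, and write $\Delta_ig=R_{t_i}g-R_{s_i}g$. By (4.1), $\sum_i\|\Delta_ig\|_2^2\le\|g\|_2^2$ for every $g\in L^2$. This settles $p=2$.

For $p>2$ and $t>0$, take $g=f\mathbf 1_{|f|>t}$. Then $|\Delta_if-\Delta_ig|\le2t$, so

$$\sum_i\nu\{|\Delta_if|>3t\}\le t^{-2}\int_{|f|>t}f^2\,d\nu .$$

Multiplying by $t^{p-1}$ and integrating in $t$ gives $N\varepsilon^p\le K_p$.

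For $p<2$, take $g=f\mathbf 1_{|f|\le Nt}$. Since $\|\Delta_if-\Delta_ig\|_1\le2\|f-g\|_1$,

$$\sum_i\nu\{|\Delta_if|>2t\}\le\frac{2N}t\int_{|f|>Nt}|f|\,d\nu+t^{-2}\int_{|f|\le Nt}f^2\,d\nu .$$

The same integration gives $N\varepsilon^p\le K'_pN^{2-p}$, which is the required bound.

To see sharpness for $p\ge2$, take $f=(1,\dots,1)\in\ell_p^N$ and a positive diagonal matrix $A$ with widely separated entries. The coordinates of $R_\lambda f$ fall from $3/4$ to $1/4$ on disjoint parameter intervals. This gives $N$ fluctuations with $\varepsilon=\frac12N^{-1/p}$.

For $p<2$, take two atoms of masses $1$ and $\tau^p$, where $\tau\le1/8$. Use the construction of Section 3.3 with $e=(1,0)$, $v=(0,1/\tau)$ and $\gamma=\tau^{p-1}/4$. Its projections are

$$L_\pm x=\frac{x_1\pm\tau^px_2}{1+\tau^p}\,(1,\pm1).$$

Up to a sign change these are conditional expectations, so they are contractions in every $L^r$. Hence $T_\ell$ and the resolvents of $I-T_\ell$ are nonexpansive in every $L^r$. After translating $y_\ell$ to $0$, we obtain at least $\tau^{-p}$ fluctuations with $\varepsilon=\tau^{p-1}/288$. ∎

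## 5. An illustration: pseudo-monotone equilibrium problems

Take $\mathcal C=\mathbb R^2$ and $f(x,y)=\langle Fx,y-x\rangle$. Algorithm 1 of [13] then reads

$$y_n=u_n-\zeta_nFu_n,\qquad t_n=u_n-\zeta_nFy_n,\qquad u_{n+1}=\alpha_nu_0+(1-\alpha_n)t_n .$$

Its step size rule has a parameter $\mu\in(0,1)$. If $F$ is $L$-Lipschitz, the quotient in that rule is at least $\mu/L$. Thus $\zeta_n\equiv\zeta_0$ whenever $\zeta_0L\le\mu$.

**Example 5.1.** *Fix $\zeta_0>0$, $\mu\in(0,1)$ and any $\{\alpha_n\}\subset(0,1)$ tending to $0$. For each $N\ge1$, there is a pseudo-monotone, $(\mu/\zeta_0)$-Lipschitz map $F$, with $0$ as its only zero, for which the sequence from $u_0=(1,0)$ has at least $N$ fluctuations of size $1/4$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$. Let $a=\mu/(1000N)$ and $0<b<a$. Let $\omega(x)$ equal $b$ for $|\arg x|\le1/4$, equal $a$ for $|\arg x|\ge1/2$, and be affine in $|\arg x|$ in between. Put

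$$Fx=-i\,\omega(x)\,x/\zeta_0,\qquad F0=0 .$$

This map is $(5a/\zeta_0)$-Lipschitz. It is pseudo-monotone, being a pointwise positive multiple of a skew linear map.

With $\omega_n=\omega(u_n)$ and $\omega'_n=\omega(y_n)$, we have

$$t_n=(1-\omega_n\omega'_n+i\omega'_n)\,u_n .$$

Since $\omega'_n\le(1+4a)\omega_n$, induction gives

$$|u_n|-a\omega'_n\le|t_n|\le|u_n|\le1. \tag{5.1}$$

Choose $n_1$ with $\alpha_n\le a^2$ for $n\ge n_1$. For $b=0$ the recursion is constant, so we can fix $b>0$ with $|u_{n_1}-1|\le a$.

Starting from $\varphi_{n_1}=\arg u_{n_1}$, let $\varphi_n\in\mathbb R$ be the accumulated argument of $u_n$. While $|u_n|\ge1/4$, the anchor step changes the argument by at most $5\alpha_n$. Hence

$$0.9\,\omega'_n-5\alpha_n\le\varphi_{n+1}-\varphi_n\le2a. \tag{5.2}$$

Let $n_2\ge n_1$ be the first index with $|u_{n_2}|<1/4$ or $\varphi_{n_2}\ge2\pi N$. It exists, because $\omega'_n\ge b$ and $\alpha_n\to0$.

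When $|\arg u_n|\ge3/4$, (5.2) shows that the argument advances by at least $a/2$. All its increments have modulus at most $2a$. So $\varphi_n\ge-1$ on $[n_1,n_2]$, and each interval $(2\pi k+1,\,2\pi k+2\pi-1)$ is crossed at most once. Consequently, at most $4\pi N/a$ indices in $[n_1,n_2)$ have $|\arg u_n|>1$.

We also have $|u_{n+1}|\ge(1-\alpha_n)|t_n|+\alpha_n\cos(\arg t_n)$. With (5.1) and (5.2), this gives

$$|u_{n+1}|+2a\varphi_{n+1}\ge|u_n|+2a\varphi_n+\alpha_n\big[\cos(\arg t_n)-|t_n|-10a\big].$$

The bracket is always at least $-3$. It is nonnegative when $|u_n|\le1/2$ and $|\arg u_n|\le1$. Summing from the last index before $n_2$ at which $|u_n|\ge1/2$, we obtain

$$|u_{n_2}|\ge\tfrac12-2a(2\pi N+2)-3a^2\big(1+4\pi N/a\big)>\tfrac14 .$$

Therefore $\varphi_{n_2}\ge2\pi N$. The sequence makes $N$ turns, with small angular steps, outside the open disc of radius $1/4$. Each turn contains a fluctuation of size at least $1/4$. ∎

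## 6. Conclusion

Uniform smoothness, which is Reich's hypothesis for strong convergence, is also the exact condition for uniform fluctuation bounds. This holds for resolvent curves under (A1), and for Halpern's iteration under (A2) and (A3). Example 5.1 shows that such bounds do not extend to the pseudo-monotone extragradient algorithm.

We have not determined the order of $\Gamma_X$ and $H_X$ in general. For arbitrary nonexpansive maps in $L^p$, $p\ne2$, our upper bound is exponential and our lower bounds are polynomial. Theorem 4.3 closes this gap for resolvent curves under an additional assumption. We do not know whether that assumption can be removed.
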